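# Lower Bounds for Kernel Learning using Block Coordinate Descent on a Fixed Random Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel solvers of Tu, Roelofs, Venkataraman and Recht split the $d$ coordinates once, at random, into $q$ blocks and sweep over these blocks in random order. We show that their expected time constant, on every positive definite system, lies between constant multiples of $\kappa_*+q\kappa$ and $\kappa_*+q\kappa\log d$. Here $\kappa$ and $\kappa_*$ are the coordinate condition numbers of the matrix and of its inverse. For bounded kernels with exponential or polynomial eigenvalue decay, minimax regularization $\lambda$, and many more features than the effective dimension, it follows that the iteration bounds of Tu et al. cannot be improved for these solvers beyond logarithms. We also prove a statistical lower bound. In fixed design regression with $n$ points and $\log n\le q\le1/(\lambda\log n)$, the full kernel solver needs $\widetilde\Theta(1/\lambda)$ iterations to reach the minimax risk under exponential decay, and $\widetilde\Theta(\min\{q^{2\beta},1/\lambda\})$ under decay $\ell^{-2\beta}$. Freshly sampled blocks need only $O(q\log n)$.

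## 1 Introduction

Tu, Roelofs, Venkataraman and Recht [TRVR16] used block coordinate descent to solve kernel least squares problems with millions of examples. They bounded its iteration count by roughly that of gradient descent, and specialized the bound to the full kernel, the Nyström method and random features. They suggested that exact block solves should allow a better rate. They also argued that a few epochs suffice in practice, because learning does not call for an accurate solution.

Their theorem draws a fresh block at every iteration, and for that scheme better rates are known [QRTF16]. Their three algorithms do something different: they draw one random partition and keep it. This paper determines how far the rates can be improved for these algorithms.

We first find the rate on every positive definite matrix, up to a logarithm in one term. It is governed by two numbers that do not depend on the block size. One is the number of epochs that single coordinate descent needs for the matrix. The other is the same number for the *inverse* matrix.

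We then specialize to the kernel problems of [TRVR16], with a number of features $p$ well above the effective dimension. Apart from the cost of one pass, the iteration count has the same order whether a block holds two coordinates or half of all coordinates. In particular, the Nyström system really does need at least order $p$ times as many iterations as random features, once the blocks are large enough for that one pass to be negligible. This gap had been inferred by comparing two upper bounds.

Finally, we show that the slow convergence harms prediction. The full kernel solver, started from zero, estimates the leading eigendirections of the kernel with the variance of an estimator that has seen *a single block*. The effect lasts for many epochs, although every label is read in the first. We prove lower and upper bounds on the risk which determine, up to logarithms, when it ends.

## 2 Background

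**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_A^2=x^\top Ax$. The diagonal part of $A$ is $\operatorname{diag}(A)$. For $A\succ0$, define
$$\kappa(A):=\max_{x\ne0}\frac{x^\top\operatorname{diag}(A)x}{x^\top Ax},\qquad \kappa:=\kappa(A),\qquad\kappa_*:=\kappa(A^{-1}).$$
Both numbers are at least one and are unchanged by diagonal rescaling of $A$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants, and a tilde also hides powers of $\log n$.

### 2.1 Kernel methods and approximations

Let $K\in\mathbb R^{n\times n}$ be a kernel matrix with $K_{ii}\le1$ and eigenvalues $n\mu_1\ge n\mu_2\ge\cdots$. Its effective dimension is
$$\mathcal N(\tau):=\sum_\ell\frac{\mu_\ell}{\mu_\ell+\tau}.$$
The three linear systems of [TRVR16] have the following matrices.

- **Full kernel.** $A=K+n\lambda I_n$.
- **Nyström method.** $A=S^\top(K^2+n\lambda K)S+n\lambda\gamma I_p$, where $S$ selects $p$ columns uniformly without replacement and $0<\gamma\le1$.
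- **Random features.** $A=Z^\top Z+n\lambda I_p$. Here $Z\in\mathbb R^{n\times p}$ has i.i.d. columns, $\mathbb EZZ^\top=K$, and $|Z_{ik}|\le B/\sqrt p$ for a constant $B$.

By the *standard setting* we mean the asymptotic regime of [TRVR16], in which $n\to\infty$ and one of the following holds:

- **(a)** $\mu_\ell\asymp e^{-a\ell}$ with $a>0$, and $\lambda=(\log n)/n$;
- **(b)** $\mu_\ell\asymp\ell^{-2\beta}$ with $\beta>1/2$, and $\lambda=n^{-2\beta/(2\beta+1)}$.

In both cases $\mathcal N(\lambda)\asymp n\lambda$, and $\lambda$ is the order of the minimax risk. Hidden constants in this setting may depend on the decay constants, on $B$, and on the noise level.

### 2.2 Related work

The closest work is by Tu et al. [TVW+17]. They showed that a fixed partition can be arbitrarily slower than fresh blocks on matrices of the form $\alpha I+\beta\mathbf 1\mathbf 1^\top$, and observed a gap experimentally on kernel data. Mendler-Dünner and Lucchi [ML20] made similar calculations for block diagonal preconditioning on structured examples. Our lower bound applies to every matrix and comes with a nearly matching upper bound. Earlier upper bounds for random partitions, such as those of Needell and Tropp [NT14], use the extreme eigenvalues. Faster methods obtained by preprocessing and drawing more blocks [DNRY25] lie outside our model.

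Li and Sun [LS26] recently proved that randomly permuted coordinate descent matches the complexity of independent sampling. We use a block version of their inequality for our upper bounds. Dereziński and Dong [DD26] bound the optimization error of the last iterate under independent sampling.

On the statistical side, Cesa-Bianchi et al. [CMS15] prove lower bounds for learners that see few kernel entries or use a low rank approximation. These do not constrain the full kernel solver, which reads all of $K$ in one epoch. We know of no earlier lower bound on the prediction risk of its iterates.

## 3 Algorithms

Let $f$ be a quadratic on $\mathbb R^d$ with Hessian $A\succ0$, minimizer $w_*$ and minimum $f_*$. Throughout, $d=qb$ with integers $q,b\ge2$. Algorithms 1–3 of [TRVR16] apply the following method to the three systems above.

> **Block coordinate descent on a fixed random partition.**
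> Draw a uniformly random partition $I_1,\dots,I_q$ of $[d]$ into blocks of size $b$. In each epoch, draw an independent uniform ordering of the blocks, and minimize $f$ exactly over each block in turn.

An *iteration* is one block update, and $j_t$ is the block updated at iteration $t$. Let $P_j$ be the coordinate projector onto $I_j$, and define
$$D:=\sum_jP_jAP_j,\qquad M:=A^{-1/2}DA^{-1/2},\qquad T:=q\|M\|.$$
We call $T$ the *time constant* of the partition. It is known to give the rate when the blocks of the partition are sampled independently [GR15, TVW+17]. It also gives the rate of the method above.

**Proposition 3.1.** *For every partition and every $N\ge1$, with the expectation taken over the orderings,*
$$\Big(1-\frac{2q}T\Big)_+^{2N}\le\sup_{w^0\ne w_*}\frac{\mathbb Ef(w^{Nq})-f_*}{f(w^0)-f_*}\le\Big(1-\frac q{4T}\Big)^N.$$

Thus, when $T\ge3q$, relative error $\epsilon\le1/2$ takes $\Theta(T\log\epsilon^{-1})$ iterations from the worst starting point. The upper bound is essentially that of [LS26].

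## 4 Optimization and statistical rates

We state the results here and prove them in the appendices.

**Known convergence rates.** Suppose $mI\preceq A\preceq LI$. With fresh uniform blocks, Theorem 4.1 of [TRVR16] gives a time constant of order at most
$$\frac Lm+q\log d\;\frac{\max_iA_{ii}}m.\tag{1}$$
For the same scheme, [QRTF16] gives the better bound $q\max_iA_{ii}/m$; see [TVW+17, eq. (5)].

### 4.1 The rate for every quadratic function

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $A\succ0$ and all $q,b\ge2$,*
$$\tfrac14(\kappa_*+q\kappa)\le\mathbb ET\le C(\kappa_*+q\kappa\log d).\tag{2}$$
*Moreover, put $\kappa_0:=\min\{\kappa,\kappa_*\}$.*

1. *With probability at least $1-64\kappa_0/(q\kappa)$, we have $T\ge q\kappa/4$.*
2. *With probability at least $1-64\kappa_0/(q\kappa_*)$, we have $T\ge\kappa_*/4$, and there is a $w^0\ne w_*$ from which every sequence of exact updates on the blocks $I_1,\dots,I_q$ satisfies*
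$$f(w^t)-f_*\ge\Big(1-\frac{16t}{\kappa_*}\Big)\big(f(w^0)-f_*\big)\quad\text{for all }t.$$

Since $\kappa_*\le L/m$ and $\kappa\le\max_iA_{ii}/m$, the upper bound in (2) is a scale invariant refinement of (1) for a fixed partition. The lower bound shows that both of its terms are present on every instance. The logarithm cannot be removed in general (Appendix B.3).

The time constant of single coordinate descent is $\kappa$ epochs. Hence there is no matrix on which a fixed random partition saves more than a constant factor in the expected number of epochs. Part 2 also covers greedy block selection, which is used with a fixed partition in [WWJ+24].

The lower bound comes from a deterministic duality: a partition that is bad for $A^{-1}$ is also bad for $A$. For the upper bound, we express $\|M\|$ through a sum of random rank one matrices, whose two variance parameters are $\kappa$ and $\kappa_*/q$. We then prove a Khintchine inequality for rank one terms in which the logarithm multiplies only one of the two variances.

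### 4.2 Rates for kernel optimization

**Corollary 4.2.** *Assume the standard setting. For the two approximations, assume $p/(n\lambda)\to\infty$. For the Nyström method, also assume $\mathcal N(\gamma/p)=o(p)$, which holds for any fixed $\gamma$. Then, for any $q,b\ge2$, the time constant $T$ has the order shown in Table 1 with probability tending to one.*

| Method | Fixed random partition (this paper) | Bound in [TRVR16] | Fresh blocks [QRTF16] |
|---|---|---|---|
| Full kernel | $\Theta(n/b+1/\lambda)$ | $\widetilde O(1/\lambda)$ | $O(n/b)$ |
| Nyström | $\Theta(p/(\lambda\gamma))$ | $\widetilde O(p/(\lambda\gamma))$ | $O(p/(b\lambda\gamma))$ |
| Random features | $\Theta(p/b+1/\lambda)$ | $\widetilde O(1/\lambda)$ | $O(p/b+1/(b\lambda))$ |

*Table 1: Time constants, in iterations. The bounds of [TRVR16, Table 2] were stated for sufficiently large fresh blocks.*

In all three cases $T\gtrsim\lambda_{\max}(A)/\lambda_{\min}(A)$. So exact block solves on a fixed random partition do not improve on the order of the gradient descent iteration count, even with only two blocks.

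### 4.3 Rates for prediction error

The results so far concern the worst starting point. We now run the full kernel solver on $(K+n\lambda I)\alpha=y$ from $\alpha^0=0$, with labels $y=\bar y+\xi$. The noise $\xi$ has mean zero and covariance $\sigma^2I$, with $\sigma>0$, and is independent of the choices made by the algorithm. The fixed design risk of the iterate $\alpha^t$ is
$$R_t:=\frac1n\mathbb E_\xi\|K\alpha^t-\bar y\|^2.$$

**Theorem 4.3.** *Let $K$ be any kernel matrix with $K_{ii}\le1$, and let $\lambda>0$ and $\bar y$ be arbitrary. With probability at least $1-1/n$ over the partition, the following holds for every sequence of blocks chosen independently of $\xi$ and every $t\ge1$. If iteration $t$ is the $N$-th update of block $j_t$, then*
$$R_t\ge\frac{\sigma^2}{4b}\,\#\big\{\ell:\ b\mu_\ell\ge64N(n\lambda+48\log n)\big\}.$$

The exact solution has variance at most $\sigma^2/n$ per eigendirection. In the standard setting, the theorem charges the iterate $\sigma^2/(4b)$ for each direction with $\mu_\ell\gtrsim Nq\lambda$. Under exponential decay, for example, $R_t\gtrsim(\log n)/b$ for all $q\le t\le n^{0.99}$. This is $q$ times the minimax rate.

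The constant kernel $K=\mathbf 1\mathbf 1^\top$ shows the mechanism. After an update of block $j$, the prediction is the mean label of that block minus $q\lambda\sum_{i\in I_j}\alpha_i$. The other blocks influence it only through this correction, which builds up slowly when $q\lambda$ is small.

The next theorem gives the corresponding upper bound. From here on, $\mathbb ER_t$ also averages over the partition and the orderings.

**Theorem 4.4.** *Assume the standard setting, and let $\bar y=K^{1/2}v$ with $\|v\|\le1$, so that the target has RKHS norm at most one. For every $N\ge14\log n$,*
$$\frac1q\sum_{t=(N-1)q+1}^{Nq}\mathbb ER_t\lesssim\lambda+\frac{\mathcal N(Nq\lambda)+\log n}b.$$

The left side is the risk of stopping at a uniformly random iteration of epoch $N$. No iterates are averaged. Together, the two theorems determine how long the solver must run.

**Corollary 4.5.** *Under the assumptions of Theorem 4.4, let $\log n\le q\le1/(\lambda\log n)$. Fix a sufficiently large constant $C_0$, and put $t_*:=\min\{t\ge1:\mathbb ER_t\le C_0\lambda\}$.*

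- *Under (a), $1/\lambda\lesssim t_*\lesssim(\log n)/\lambda$.*
- *Under (b), $t_*=\widetilde\Theta(\min\{q^{2\beta},1/\lambda\})$. If also $(\log n)^{1/(2\beta-1)}\le q\le n\lambda/\log n$, then $t_*\asymp q^{2\beta}$.*

The upper limit on $q$ is the block size requirement of [TRVR16]. With fresh blocks, the last column of Table 1 gives risk $O(\lambda)$ after $O(\log n)$ epochs. With a fixed partition, exponential decay and $b=\sqrt n$, the same risk takes $\widetilde\Theta(\sqrt n)$ epochs.

## 5 Conclusion

Under the assumptions above, the iteration bounds of [TRVR16] are tight up to logarithms for the algorithms implemented there, although they are loose for fresh blocks. For the full kernel under exponential decay, these iterations are needed even to reach statistical accuracy.

Our statistical bounds concern individual iterates of the full kernel solver. They do not cover iterate averaging, momentum, or partitions adapted to the data, and their constants are too large to make predictions about particular experiments. The risk of the Nyström and random features iterates remains to be determined.

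## Appendix A. Proof of Proposition 3.1

**Update rule.** Put $x^t:=A^{1/2}(w^t-w_*)$, so that $\|x^t\|^2=2(f(w^t)-f_*)$. The matrix $Q_j:=A^{1/2}P_jD^{-1}P_jA^{1/2}$ is the orthogonal projector onto the range of $A^{1/2}P_j$. We have
$$x^t=(I-Q_{j_t})x^{t-1},\qquad\sum_jQ_j=M^{-1}.$$
Let $\Pi$ denote the product of the $q$ matrices $I-Q_j$ in uniformly random order.

Our first lemma is a form of Gao's union bound for projections [Gao15].

**Lemma A.1.** *For any sequence of blocks, put $U:=\sum_{s\le t}\|Q_{j_s}x^0\|^2$. Then*
$$\langle x^0,x^0-x^t\rangle\le2U,\qquad\|x^0-x^t\|^2\le4U,\qquad\|x^0\|^2-\|x^t\|^2\le4U.$$

*Proof.* Let $z:=\langle x^0,x^0-x^t\rangle$ and $\delta_s:=x^{s-1}-x^s=Q_{j_s}x^{s-1}$. By Pythagoras,
$$\sum_s\|\delta_s\|^2=\|x^0\|^2-\|x^t\|^2=2z-\|x^0-x^t\|^2.$$
Thus $z\ge0$, and Cauchy–Schwarz gives $z=\sum_s\langle Q_{j_s}x^0,\delta_s\rangle\le\sqrt{2Uz}$. So $z\le2U$, and the display gives the other two claims. ∎

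The next lemma and its induction are due to Li and Sun [LS26] for blocks of size one. We give the proof for general blocks.

**Lemma A.2.** $\ \mathbb E\,\Pi^\top\Pi\preceq I-\frac12(I+M)^{-1}$.

*Proof.* Let $J\subseteq[q]$. Starting from a point with gradient $g$, visit the blocks in $J$ in random order, and let $\Delta_J(g)$ be the expected decrease of $\|w-w_*\|_A^2$. Let $G_J(g)$ be the maximum of $2g^\top z-z^\top(A+D)z$ over $z$ supported on these blocks. We show by induction on $|J|$ that $\Delta_J\ge G_J/2$. The case $J=\emptyset$ is trivial.

Let $z$ be the maximizer, and put $z_j:=P_jz$ and $\delta_j:=P_jD^{-1}g$. Optimality gives
$$P_jAz=D(\delta_j-z_j)\quad(j\in J),\qquad g^\top z=z^\top(A+D)z.$$
Updating block $j$ decreases $\|w-w_*\|_A^2$ by $\|\delta_j\|_A^2$. The new gradient $g-A\delta_j$ vanishes on $I_j$. Using $z-z_j$ as a test vector,
$$G_{J\setminus\{j\}}(g-A\delta_j)\ge G_J(g)-2(\delta_j-z_j)^\top Az=G_J(g)-2\|\delta_j-z_j\|_A^2.$$
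Condition on the first block and apply the induction hypothesis:
$$\Delta_J(g)-\tfrac12G_J(g)\ge\frac1{|J|}\sum_{j\in J}\big(\|\delta_j\|_A^2-\|\delta_j-z_j\|_A^2\big)=\frac{2g^\top z-z^\top Dz}{|J|}\ge0.$$
The lemma follows because $G_{[q]}(A^{1/2}x)=x^\top(I+M)^{-1}x$. ∎

*Proof of Proposition 3.1.* Since $\operatorname{tr}M^{-1}=d$, we have $\|M\|\ge1$. By Lemma A.2, each epoch therefore multiplies $\mathbb E\|x\|^2$ by at most $1-1/(4\|M\|)$.

For the lower bound, take a unit vector $x$ with $x^\top M^{-1}x=q/T$. Lemma A.1 gives $x^\top\Pi x\ge1-2q/T$ for every ordering. Reversing an ordering transposes $\Pi$, so $\mathbb E\Pi$ is symmetric, as in [SLY20]. It thus has an eigenvalue of at least $1-2q/T$. Start from a corresponding eigenvector and use $\mathbb E\|x^{Nq}\|^2\ge\|(\mathbb E\Pi)^Nx^0\|^2$. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Lower bounds

For $F\succ0$, define
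$$\Lambda(F):=\max_{x\ne0}\frac{x^\top(\sum_jP_jFP_j)x}{x^\top Fx},$$
so that $T=q\Lambda(A)$. We begin with the duality.

**Lemma B.1.** *For every partition, $T\ge\Lambda(A^{-1})$. Moreover, there is an $x^0\ne0$ such that every sequence of blocks satisfies $\|x^t\|^2\ge(1-4t/\Lambda(A^{-1}))\|x^0\|^2$.*

*Proof.* Put $Y_j:=A^{1/2}P_jA^{-1/2}$. Then $M=\sum_jY_j^\top Y_j$, and
$$T\ge q\max_j\|Y_j\|^2\ge\sum_j\|Y_j\|^2\ge\Big\|\sum_jY_jY_j^\top\Big\|=\Lambda(A^{-1}).$$
Let $v_j$ be a top unit left singular vector of $Y_j$. It lies in the range of $Q_j$. Direct multiplication gives $Q_jY_j^\top=Q_j$, and $Q_kY_j^\top=0$ for $k\ne j$. Hence, for any signs, $x^0:=\sum_j\pm Y_j^\top v_j$ satisfies $\|Q_kx^0\|=1$ for all $k$.

Averaging over the signs shows that some choice has $\|x^0\|^2\ge\sum_j\|Y_j\|^2$. Apply Lemma A.1 with $U=t$. ∎

**Lemma B.2.** *For every $F\succ0$, we have $\mathbb E\Lambda(F)\ge\kappa(F)/2$ and*
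$$\mathbb P\{\Lambda(F)<\kappa(F)/4\}\le\frac{64\min\{\kappa(F),\kappa(F^{-1})\}}{q\,\kappa(F)}.$$

*Proof.* Choose $x$ with $x^\top Fx=1$ and $x^\top\operatorname{diag}(F)x=\kappa(F)$. Put $W_{ik}:=x_iF_{ik}x_k$, and let $\chi_{ik}$ indicate that $i$ and $k$ share a block. Then
$$\Lambda(F)\ge V:=\kappa(F)+2\sum_{i<k}W_{ik}\chi_{ik}.$$
Each indicator has mean $\eta=(b-1)/(d-1)\le1/2$. Therefore $\mathbb EV=\kappa(F)+\eta(1-\kappa(F))\ge\kappa(F)/2$.

To bound the variance, let $E$ be the $d\times\binom d2$ incidence matrix of indices and pairs. The covariance of two indicators depends only on how many indices the pairs share. So
$$\operatorname{Cov}(\chi)=cI+c'E^\top E+c''\mathbf 1\mathbf 1^\top$$
for some scalars $c,c',c''$. The vector $E\chi=(b-1)\mathbf 1$ is deterministic, so $\operatorname{Cov}(\chi)$ vanishes on the range of $E^\top$. This range contains $\mathbf 1$, and hence $\operatorname{Cov}(\chi)$ is $c$ times the projector onto $\ker E$.

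The trace of $\operatorname{Cov}(\chi)$ is at most $d(b-1)/2$, and $\dim\ker E\ge d(d-3)/2$. Thus $c\le(b-1)/(d-3)\le2/q$, and
$$\operatorname{Var}V\le\frac4q\|W\|_{\mathrm F}^2.$$

Since $W\succeq0$, we have $\|W\|_{\mathrm F}\le\operatorname{tr}W=\kappa(F)$. We also have $x_k^2\le(F^{-1})_{kk}$ and $\operatorname{diag}(F^{-1})\preceq\kappa(F^{-1})F^{-1}$, which give
$$\|W\|_{\mathrm F}^2\le\sum_ix_i^2\big(F\operatorname{diag}(F^{-1})F\big)_{ii}\le\kappa(F^{-1})\kappa(F).$$
Chebyshev's inequality completes the proof. ∎

Apply Lemma B.2 to $A$ and to $A^{-1}$, and combine it with Lemma B.1. This proves parts 1 and 2 of the theorem. It also gives $\mathbb ET\ge\frac12\max\{q\kappa,\kappa_*\}$, which implies the lower bound in (2).

### B.2 Upper bound

We use two results from [Tro15, Theorems 4.1.1 and 5.1.1]. For fixed symmetric $k\times k$ matrices $B_i$ and independent standard Gaussians $g_i$,
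$$\mathbb E\Big\|\sum_ig_iB_i\Big\|\le\Big(2\log(2k)\Big\|\sum_iB_i^2\Big\|\Big)^{1/2}.\tag{3}$$
For independent random $k\times k$ matrices with $0\preceq X_i\preceq RI$,
$$\mathbb E\Big\|\sum_iX_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EX_i\Big\|+R\log k.\tag{4}$$

**Lemma B.3.** *Let $X=\sum_ig_iu_iv_i^\top$, where $u_i\in\mathbb R^k$ and $v_i\in\mathbb R^d$ are fixed. Put*
$$r^2:=\Big\|\sum_i\|v_i\|^2u_iu_i^\top\Big\|,\qquad s^2:=\Big\|\sum_i\|u_i\|^2v_iv_i^\top\Big\|.$$
*Then $\mathbb E\|X\|^2\le4r^2+16s^2\log(2k)$.*

*Proof.* Put $\nu:=2\log(2k)$. We first derive an inequality of Poincaré type; compare [HT21]. Let $F(g)$ be a symmetric $k\times k$ matrix whose entries are quadratic forms in $g$, and put $\Gamma(F):=\sum_i(\partial_iF)^2$. Let $g'$ be an independent copy of $g$. The vectors $h=(g+g')/\sqrt2$ and $h'=(g-g')/\sqrt2$ are independent standard Gaussians, and $F(g)-F(g')=\sum_ih_i'\,\partial_iF(h)$. Jensen's inequality and (3) give
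$$\mathbb E\|F\|\le\|\mathbb EF\|+\sqrt{\nu\,\mathbb E\|\Gamma(F)\|}.\tag{5}$$

After discarding zero terms and rescaling, we may assume $\|v_i\|=1$. For any matrix $Y$,
$$\sum_i(u_i^\top Yv_i)^2\le\sum_i\|u_i\|^2\|Yv_i\|^2\le s^2\|Y\|_{\mathrm F}^2.$$
So the Gram matrix of the tensors $v_i\otimes u_i$ has norm at most $s^2$.

We apply (5) first to $H:=\sum_j\|Xv_j\|^2u_ju_j^\top$. Since $\mathbb E\|Xv_j\|^2\le s^2$, we have $\|\mathbb EH\|\le r^2s^2$. Fix a vector $x$ and put $z_j:=\langle u_j,x\rangle Xv_j$. Using the Gram matrix bound twice,
$$x^\top\Gamma(H)x=4\sum_i\Big\|\sum_j\langle v_i\otimes u_i,v_j\otimes z_j\rangle u_j\Big\|^2\le4s^2\Big\|\sum_jv_j\otimes z_j\otimes u_j\Big\|^2\le4s^4\sum_j\|z_j\|^2.$$
The last sum equals $x^\top Hx$, so $\Gamma(H)\preceq4s^4H$. An inequality $a\le c+c'\sqrt a$ implies $a\le2c+c'^2$. Hence (5) yields
$$\mathbb E\|H\|\le2r^2s^2+4\nu s^4.$$

Next take $F=XX^\top$, for which $\|\mathbb EF\|=r^2$. We have $\partial_iF=Y_i+Y_i^\top$ with $Y_i=u_i(Xv_i)^\top$. Therefore
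$$\Gamma(F)\preceq2\sum_i(Y_iY_i^\top+Y_i^\top Y_i)\preceq2H+2s^2F.$$
Since $\sqrt{2\nu\,\mathbb E\|H\|}\le r^2+3\nu s^2$, inequality (5) gives
$$\mathbb E\|F\|\le2r^2+3\nu s^2+\sqrt{2\nu s^2\,\mathbb E\|F\|}.$$
Thus $\mathbb E\|F\|\le4r^2+8\nu s^2$. ∎

*Proof of the upper bound in (2).* Let $a_i$ and $v_i$ be the $i$-th columns of $A^{1/2}$ and $A^{-1/2}$. For a labeling $\omega:[d]\to[q]$, define
$$X_\omega:=\sum_i(e_{\omega(i)}\otimes a_i)v_i^\top,\qquad\bar X:=\tfrac1q\mathbf 1_q\otimes I.$$
If $\pi$ is the labeling given by the partition, then $X_\pi^\top X_\pi=M$. Also $\|\bar X\|^2=1/q$.

We first pass to independent labels. Draw the $\omega(i)$ independently and uniformly, so that $\mathbb EX_\omega=\bar X$. For each label used more than $b$ times, keep a uniform subset of $b$ of its indices. Assign the released indices uniformly to the vacancies. By symmetry, the resulting balanced labeling $\pi$ is uniform.

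The joint law of $(\omega,\pi)$ is invariant under permutations of the indices and of the labels. Hence, for a constant $\theta$,
$$\mathbb E[e_{\omega(i)}\mid\pi]=\theta e_{\pi(i)}+(1-\theta)\tfrac1q\mathbf 1_q.$$
Counting the released indices gives
$$(1-\theta)\Big(1-\frac1q\Big)=\mathbb P\{\omega(i)\ne\pi(i)\}=\frac{\mathbb E|\mathrm{Bin}(d,1/q)-b|}{2b}\le\frac12\sqrt{\frac{1-1/q}b}.$$
As $b(1-1/q)\ge1$, we get $\theta\ge1/2$. We also have $\mathbb E[X_\omega-\bar X\mid\pi]=\theta(X_\pi-\bar X)$. Jensen's inequality and Gaussian symmetrization now give
$$\mathbb E\|X_\pi-\bar X\|^2\le4\,\mathbb E\|X_\omega-\bar X\|^2\lesssim\mathbb E\Big\|\sum_ig_i(e_{\omega(i)}\otimes a_i)v_i^\top\Big\|^2.$$

Apply Lemma B.3 conditionally on $\omega$, with $u_i=e_{\omega(i)}\otimes a_i$ and $k=qd$. Then
$$s^2=\|A^{-1/2}\operatorname{diag}(A)A^{-1/2}\|=\kappa.$$
The sum defining $r^2$ has independent terms, each of norm $\|a_i\|^2\|v_i\|^2\le s^2$. Its mean is $\frac1qI_q\otimes A^{1/2}\operatorname{diag}(A^{-1})A^{1/2}$, which has norm $\kappa_*/q$. By (4), $\mathbb Er^2\lesssim\kappa_*/q+\kappa\log d$. We conclude that
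$$\mathbb ET=q\,\mathbb E\|X_\pi\|^2\lesssim1+\kappa_*+q\kappa\log d.\qquad∎$$

### B.3 The logarithm is needed

Let $q=2$, let $s$ be a large even integer, and let $d=s4^s$. In $\mathbb R^s$, put $u=\mathbf 1/\sqrt s$, and let $v$ have half of its entries equal to $1/\sqrt s$ and half equal to $-1/\sqrt s$. Let $A$ be the direct sum of $4^s$ copies of
$$I+(s-1)uu^\top-(1-1/s)vv^\top.$$
Both $A$ and $A^{-1}$ have diagonal entries at most $2$ and smallest eigenvalue $1/s$. Hence $\kappa,\kappa_*\le2s$.

Suppose the partition splits some copy according to the signs of $v$. On that copy $v^\top Dv\ge s/2$ and $v^\top Av=1/s$, so $T\ge s^2$. Independent labels split no copy in this way with probability at most $\exp(-2^s)$. Conditioning on balance increases this probability by a factor of at most $d+1$. Therefore $\mathbb ET\gtrsim s^2\gtrsim(\kappa_*+q\kappa)\log d$.

## Appendix C. Proofs for Section 4.2

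**Lemma C.1.** *Let $A=mI_d+H$, where $m>0$, $H\succeq0$ and $H_{ii}\le h$. Then*
$$q\le T\le q+\frac{dh}m,\qquad\kappa\le1+\frac hm,\qquad\kappa_*\ge\frac{\|H\|-h\operatorname{tr}(HA^{-1})}m.$$

*Proof.* The bounds on $T$ follow from $1\le\|M\|\le\|D\|/m$ and $\|D\|\le m+bh$. The bound on $\kappa$ is immediate.

For the last bound, put $J:=\operatorname{diag}(HA^{-1})\succeq0$, so that $\operatorname{diag}(A^{-1})=(I-J)/m$. Since $A\succeq H$,
$$m\kappa_*=\|(I-J)^{1/2}A(I-J)^{1/2}\|\ge\|H^{1/2}(I-J)H^{1/2}\|\ge\|H\|-\operatorname{tr}(JH).$$
Finally, $\operatorname{tr}(JH)\le h\operatorname{tr}J=h\operatorname{tr}(HA^{-1})$. ∎

*Proof of Corollary 4.2.* For each system we show that, with probability tending to one over the features,
$$\|H\|\gtrsim dh\qquad\text{and}\qquad\operatorname{tr}(HA^{-1})=o(d).\tag{6}$$
Lemma C.1 then gives $\kappa_*\gtrsim dh/m$ and $\kappa/\kappa_*\lesssim m/(dh)+1/d$. In each case $dh/m\to\infty$, so the failure probability in part 2 of Theorem 4.1 tends to zero. Thus $T\asymp q+dh/m$.

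We use the concavity of $X\mapsto\operatorname{tr}(X(X+mI)^{-1})$ on positive semidefinite matrices. Let $u$ be a top unit eigenvector of $K$, and recall that $\mu_1\asymp1$.

**Full kernel.** Here $d=n$, $h=1$ and $m=n\lambda$, so $dh/m=1/\lambda$. Condition (6) holds because $\|K\|=n\mu_1$ and $\mathcal N(\lambda)=o(n)$.

**Nyström approximation.** Here $d=p$, $h=2n$ and $m=n\lambda\gamma$, so $dh/m=2p/(\lambda\gamma)\ge q$. We have $\|H\|\ge\|S^\top Ku\|^2$. This is a sum of $p$ samples, drawn without replacement, from the numbers $(Ku)_i^2\in[0,n]$, whose mean is $n\mu_1^2$. By Chebyshev's inequality it is at least $pn\mu_1^2/2$ with probability $1-O(1/p)$.

The nonzero eigenvalues of $H$ are those of $GSS^\top G$, where $G=(K^2+n\lambda K)^{1/2}$. This matrix has mean $(p/n)G^2$. By concavity,
$$\mathbb E\operatorname{tr}(HA^{-1})\le\sum_\ell\frac{p(\mu_\ell^2+\lambda\mu_\ell)}{p(\mu_\ell^2+\lambda\mu_\ell)+\lambda\gamma}\le2\mathcal N(\lambda)+2\mathcal N(\gamma/p)=o(p).$$
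The second inequality treats $\mu_\ell\ge\lambda$ and $\mu_\ell<\lambda$ separately. Markov's inequality gives (6).

**Random features approximation.** Here $d=p$, $h=B^2n/p$ and $m=n\lambda$, so $dh/m=B^2/\lambda$. The quantity $\|Z^\top u\|^2\le\|H\|$ is an average of $p$ independent variables in $[0,B^2n]$ with mean $n\mu_1$. It is therefore at least $n\mu_1/2$ with probability $1-O(1/p)$. By concavity, $\mathbb E\operatorname{tr}(HA^{-1})\le\mathcal N(\lambda)=o(p)$, and (6) follows. ∎

## Appendix D. Proofs for Section 4.3

In this appendix $d=n$, $m=n\lambda$, $A=K+mI$ and $\rho=48\log n$. Put $K_j:=K^{1/2}P_jK^{1/2}$. This matrix has mean $K/q$, and it has the same nonzero eigenvalues as $P_jKP_j$.

### D.1 Comparing a block with the whole sample

We use the following consequence of [Tro11, Theorem 2.2]. Let $Y$ be a sum of matrices sampled uniformly without replacement from a finite family of positive semidefinite $n\times n$ matrices of norm at most $R$. If $\mathbb EY=I$, then $\frac12I\preceq Y\preceq2I$ except with probability at most $2ne^{-1/(8R)}$.

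**Lemma D.1.** *With probability at least $1-1/n$, every block satisfies*
$$K/q\preceq2K_j+\rho I\qquad\text{and}\qquad K_j\preceq2K/q+\rho I.\tag{7}$$

*Proof.* Both $K/q$ and $K_j$ have trace at most $b$, so we may assume $b\ge\rho$. Let $v_i$ be the columns of $K^{1/2}$, and put $W:=(K/q+\rho I)^{-1/2}$. The matrices $W(v_iv_i^\top+\frac\rho bI)W$ have norm at most $2/\rho$. Their sum over $I_j$ is $W(K_j+\rho I)W$, which has mean $I$.

If this sum lies between $\frac12I$ and $2I$, then (7) holds for block $j$. The probability that some block fails is at most $2qne^{-\rho/16}\le1/n$. ∎

### D.2 Proof of Theorem 4.3

Assume (7), fix the sequence of blocks, and put $j=j_t$. The iterate is linear in the labels, say $\alpha^t=Fy$. Hence
$$R_t\ge\frac{\sigma^2}n\|KF\|_{\mathrm F}^2.$$

Let $r$ be the count in the statement of the theorem. By the first inequality in (7) and Weyl's inequality, the $r$ largest eigenvalues of $P_jKP_j$ are at least $16N(m+\rho)$. Let $h$ be a unit eigenvector for one of them, with eigenvalue $\theta$. It is supported on $I_j$.

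Run the algorithm with label vector $h$, and write $\alpha=Fh$. In the notation of Appendix A,
$$x^0=-A^{-1/2}h,\qquad x^0-x^t=-A^{1/2}\alpha.$$
We have $\|Q_jx^0\|^2=1/(\theta+m)$, and $Q_kx^0=0$ for $k\ne j$. So Lemma A.1 applies with $U\le N/\theta$, and gives
$$h^\top\alpha\le\frac{2N}\theta\le\frac1{8m},\qquad\alpha^\top K\alpha\le\frac{4N}\theta\le\frac1{4\rho}.$$

Block $j$ has just been solved, so $P_j(A\alpha-h)=0$. Therefore $h^\top K\alpha=1-mh^\top\alpha\ge7/8$. Evaluating the second inequality in (7) at $K^{1/2}\alpha$ gives
$$\frac{49}{64}\le\|P_jK\alpha\|^2\le\frac2q\|K\alpha\|^2+\frac14.$$
Thus $\|KFh\|^2\ge q/4$. Summing over $r$ orthonormal eigenvectors, we obtain $R_t\ge\sigma^2rq/(4n)=\sigma^2r/(4b)$. ∎

### D.3 Proof of Theorem 4.4

Let $\Phi_t:=(I-Q_{j_t})\cdots(I-Q_{j_1})$. We bound its Frobenius norm by an argument modeled on Nash inequalities for Markov chains [DS96].

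**Lemma D.2.** *If $N\ge14\log n$, then $\mathbb E\|\Phi_{Nq}\|_{\mathrm F}^2\lesssim1+q\,\mathcal N(Nq\lambda)$.*

*Proof.* For real $k\ge1$, let $E_k$ be the spectral projector of $M$ for the eigenvalues above $k+1$. The eigenvalues of $M$ are those of $D^{1/2}A^{-1}D^{1/2}\preceq D/m$. So the rank of $E_k$ is at most the total number of eigenvalues of $K_1,\dots,K_q$ above $km$. By concavity,
$$\mathbb E\operatorname{rank}E_k\le2\sum_j\mathbb E\operatorname{tr}\big(K_j(K_j+kmI)^{-1}\big)\le2q\,\mathcal N(kq\lambda).$$

Given the partition, Lemma A.2 implies $\mathbb E\,\Pi^\top\Pi\preceq I-(I-E_k)/(2k+4)$. Since $\Phi_t$ is a contraction, $\|E_k\Phi_t\|_{\mathrm F}^2\le\operatorname{rank}E_k$. The orderings in different epochs are independent. Therefore $u_s:=\mathbb E\|\Phi_{sq}\|_{\mathrm F}^2$ satisfies
$$u_{s+1}\le\Big(1-\frac1{2k+4}\Big)u_s+\frac{2q\,\mathcal N(kq\lambda)}{2k+4}\qquad\text{for every }k\ge1.\tag{8}$$

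Put $\Psi:=qN\mathcal N(Nq\lambda)$. The function $\tau\mathcal N(\tau)$ is nondecreasing, so $q\,\mathcal N(kq\lambda)\le\Psi/k$ for $k\le N$.

For the first $N_0:=\lfloor N/2\rfloor\ge6\log n$ epochs, apply (8) with $k=1$. As $u_0=n$, this gives $u_{N_0}\le1+2\Psi$. For the remaining $J:=N-N_0$ epochs, take $k=(i+4)/4$ at $s=N_0+i$. Then (8) implies
$$(i+11)(i+12)\,u_{N_0+i+1}\le(i+10)(i+11)\,u_{N_0+i}+44\Psi.$$
Summing over $0\le i<J$ and using $J\ge N/2$,
$$u_N\le\frac{110(1+2\Psi)+44J\Psi}{J^2}\lesssim1+\frac\Psi N.\qquad∎$$

*Proof of Theorem 4.4.* The exact solution $\alpha_*=A^{-1}y$ has risk at most
$$\frac1n\|mA^{-1}K^{1/2}\|^2+\frac{\sigma^2}n\operatorname{tr}(K^2A^{-2})\le\frac\lambda4+\frac{\sigma^2\mathcal N(\lambda)}n\lesssim\lambda.$$
It remains to bound $\frac1n\|Kz^t\|^2$, where $z^t:=\alpha^t-\alpha_*=-A^{-1/2}\Phi_tA^{-1/2}y$.

We have $\|A^{-1/2}\bar y\|\le1$, $\|A^{-1}\|\le1/m$ and $\|K^{1/2}A^{-1/2}\|_{\mathrm F}^2=\mathcal N(\lambda)$. So, for every partition and every sequence of blocks,
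$$\mathbb E_\xi\|z^t\|_A^2\le1+\frac{\sigma^2}m\|\Phi_t\|_{\mathrm F}^2,\qquad\mathbb E_\xi\|z^t\|_K^2\le1+\frac{\sigma^2\mathcal N(\lambda)}m\lesssim1.\tag{9}$$

Let $t$ lie in epoch $N$, and put $j=j_t$. Then $P_jAz^t=0$, and block $j$ does not change again during the epoch. Hence $P_jKz^t=-mP_jz^{Nq}$. When (7) holds, its first inequality gives
$$\frac1q\|Kz^t\|^2\le2m^2\|P_jz^{Nq}\|^2+\rho\|z^t\|_K^2.$$
Sum over the epoch, divide by $n$, and use $mI\preceq A$:
$$\frac1q\sum_t\frac{\|Kz^t\|^2}n\le2\lambda\|z^{Nq}\|_A^2+\frac\rho b\cdot\frac1q\sum_t\|z^t\|_K^2.$$
By (9) and Lemma D.2, the right side has expectation $O\big(\lambda+(\mathcal N(Nq\lambda)+\log n)/b\big)$.

When (7) fails, use $\frac1n\|Kz^t\|^2\le\|z^t\|_K^2$ and (9). This event contributes $O(1/n)$. ∎

### D.4 Proof of Corollary 4.5

**Lower bounds.** Suppose $\mathbb ER_t\le C_0\lambda$, and put $\bar t:=q\lceil t/q\rceil$. For large $n$ we have $n\lambda\ge\log n$. With $C_1=64\cdot49$, Theorem 4.3 therefore gives
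$$\#\{\ell:\mu_\ell\ge C_1\bar t\lambda\}\lesssim b\lambda=n\lambda/q.$$

Under (a), we have $n\lambda/q\le1$. The count is then bounded, which forces $\bar t\gtrsim1/\lambda$.

Under (b), either $C_1\bar t\lambda>\mu_1$, or the count is $\gtrsim(\bar t\lambda)^{-1/(2\beta)}$. Since $n\lambda=\lambda^{-1/(2\beta)}$, we obtain $\bar t\gtrsim\min\{1/\lambda,q^{2\beta}\}$.

In both cases the bound on $\bar t$ grows faster than $q$, so it also holds for $t\ge\bar t-q$.

**Upper bounds.** By Lemma C.1, every partition has $T\le q+1/\lambda\le2/\lambda$. Proposition 3.1 and (9) at $t=0$ give
$$\mathbb ER_{Nq}\lesssim\lambda+\mathbb E\|z^{Nq}\|_A^2\le\lambda+e^{-Nq\lambda/8}(1+\sigma^2/\lambda).$$
Hence $t_*\lesssim(\log n)/\lambda$. This settles (a). It also settles (b) when $q>n\lambda/\log n$, since then $q^{2\beta}\ge\lambda^{-1}(\log n)^{-2\beta}$.

Finally, assume (b) and $q\le n\lambda/\log n$, so that $(\log n)/b\le\lambda$. Take $N=\lceil\max\{q^{2\beta-1},14\log n\}\rceil$. Since $\mathcal N(\tau)\lesssim\tau^{-1/(2\beta)}$,
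$$\frac{\mathcal N(Nq\lambda)}b\lesssim\frac{n\lambda}{qb}=\lambda.$$
By Theorem 4.4, some iteration of epoch $N$ has $\mathbb ER_t\lesssim\lambda$. Therefore $t_*\lesssim q^{2\beta}+q\log n$, which proves the remaining claims. ∎
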